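# THE MAXIMAL ORDER OF SCALAR MULTI-POINT METHODS THAT USE A SECOND DERIVATIVE, AND THE SUPER-HALLEY NODE 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic methods without memory for simple zeros of real functions. A step consists of $n\ge3$ values of the function or its derivatives at real points, and at least one of them is a derivative of order two or more. We prove that the maximal order is $4,7,13,26,52,104,208,417,832$ for $n=3,\dots,11$, and $1665\cdot2^{n-12}$ for $n\ge12$. For every $n\ne4$ the maximum is attained by starting as the multi-point super-Halley method does, with the second derivative taken at one third of the Newton step.

2020 *Mathematics Subject Classification*: 65H05, 65Y20.
*Key words and phrases*: super-Halley method, multi-point method, maximal order, Kung–Traub bound.

## 1. Introduction

Let $x^*$ be a simple solution of

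$$F(x)=0,\tag{1.1}$$

where $F$ is a real function of a real variable. Wang, Kou and Shi [9] and Argyros and George [1] studied a family of super-Halley methods in Banach spaces. For (1.1), one step $x\mapsto x^+$ reads

$$\begin{aligned}
u&=\frac{F(x)}{F'(x)},\qquad z=x-\tfrac13u,\qquad K=\frac{F''(z)u}{F'(x)},\\
v&=x-\big(1+\tfrac12K+\tfrac12K^2+K^\theta P(K)\big)u,\\
x^+&=v-(1-J+\delta J^2)\frac{F(v)}{F'(x)},\qquad J=\frac{F''(z)(v-x)}{F'(x)},
\end{aligned}\tag{1.2}$$

where $P$ is bounded and $\delta$ is real. The R-order $5+q$ is obtained in [9] for $\theta\ge3$, $|\delta|\le1$ and $q$-Hölder $F'''$. In [1], local convergence is studied without any condition on $F'''$.

For smooth $F$ and $\theta\ge3$, the point $v$ has order 4, which is the most that three evaluations can give. The fourth evaluation raises the order only to 6, although order 8 is possible with four evaluations. This leads to two questions. *How much order must a method give up because it evaluates a second derivative? Is the choice made in (1.2) the best time and place to evaluate it?*

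We use the model of [5]. A *method with $n$ evaluations* starts from $x$ and obtains $F^{(k_j)}(z_j)$ for $j=1,\dots,n$. The nodes $z_j\in\mathbb R$, the orders $k_j\ge0$ and the output $\Phi_F(x)$ are arbitrary functions of $x$ and of the values obtained before. The method has *order $p$* if

$$\Phi_F(x)-x^*=O(|x-x^*|^p)\qquad(x\to x^*)$$

at every simple zero of every real analytic $F$. It *uses a higher derivative* if in every run some $k_j$ is at least 2. Put

$$p_3=4,\quad p_4=7,\quad p_{10}=417,\qquad
p_n=\begin{cases}13\cdot2^{n-5},&5\le n\le9\text{ or }n=11,\\ 1665\cdot2^{n-12},&n\ge12.\end{cases}\tag{1.3}$$

**Main Theorem.** *For every $n\ge3$, the largest order of a method with $n$ evaluations that uses a higher derivative is $p_n$. For $n\ge5$ it is attained by a step of (1.2) with $\theta\ge3$, followed by $n-4$ further values of $F$.*

The irregular values in (1.3) come from the identity

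$$\frac{d^2}{ds^2}\big[s^2(s-1)^m\big]_{s=1/3}=\tfrac19\big(-\tfrac23\big)^{m-2}(m-1)(m-8).\tag{1.4}$$

The root $m=1$ is the reason for the node $1/3$ in (1.2). The second root $m=8$ gives a further gain that first appears with ten evaluations.

Kung and Traub [7] constructed methods of order $2^{n-1}$ and conjectured that this is maximal. Partial results are due to Woźniakowski [11], Meersman [8] and Wasilkowski [10], and Colbrook [5] recently proved the conjecture. Sharper bounds are known for evaluations made in groups [5] and for first derivatives paired with function values [4]. Order 4 from $F(x),F'(x),F''(z)$ is contained in Brent's work [2], so the case $n=3$ is not new. For $n\ge4$ we know of no earlier bound below $2^{n-1}$ for the present class. The usual construction, a third order one-point step followed by Hermite interpolation, gives $3\cdot2^{n-3}$.

Two ideas in our proof of the upper bound come from [5]. One is to move the zero away from the zeros of certain Wronskians once the next evaluation is known. The other is the passage to a single entire function, which goes back to Brent, Winograd and Wolfe [3]. To obtain exact values we follow all elementary divisors of the admissible perturbations through nested discs, in the spirit of limit linear series [6].

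The extremal methods are constructed in Section 2. Sections 3 and 4 prove the upper bound, and Section 5 contains an example.

## 2. Local convergence analysis

Let $\tau$ be a real parameter. For $m\ge0$ define

$$\kappa_m=\frac{d^2}{ds^2}\big[s^2(s-1)^m\big]_{s=\tau},\qquad
b_m=\begin{cases}0,&\kappa_m=0,\\ 2,&\kappa_m\ne0=\kappa_{m+1},\\ 1,&\text{otherwise},\end{cases}$$

$$q_{m+1}=2+q_1+\dots+q_m+b_m.\tag{2.1}$$

Given $x$, put $z=x-\tau F(x)/F'(x)$. Suppose that $w_1,\dots,w_m$ have been found. Let $H_m$ be the Hermite interpolation polynomial of $F$ at $x,x,w_1,\dots,w_m$, and set

$$\omega_m(t)=(t-x)^2\prod_{l=1}^m(t-w_l),\qquad
c_m=\begin{cases}\dfrac{F''(z)-H_m''(z)}{\omega_m''(z)},&\kappa_m\ne0,\\[1ex]0,&\kappa_m=0.\end{cases}$$

Then define

$$w_{m+1}=\text{the real zero of }H_m+c_m\omega_m\text{ nearest to }x.\tag{2.2}$$

If $w_{m+1}$ is one of the interpolation nodes, then it is a zero of $F$ and we return it. The point $w_m$ costs $m+2$ evaluations.

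**Theorem 2.1.** *Let $F$ be of class $C^{n+2}$ near a simple zero $x^*$. For $x\ne x^*$ close to $x^*$, the points $w_1,\dots,w_{n-2}$ are well defined and $w_m-x^*=O(|x-x^*|^{q_m})$. Moreover, $q_{n-2}=p_n$ if $\tau=1/3$ and $n\ne4$, or if $\tau=(3\pm\sqrt3)/6$ and $n=4$.*

*Proof.* Put $e=x^*-x$, so that $z=x+\tau e+O(e^2)$. Assume the estimate for $w_1,\dots,w_m$. Then, coefficientwise in $s$,

$$\omega_m(x+es)=e^{m+2}\big(s^2(s-1)^m+O(e)\big).$$

Hence $\omega_m''(z)=e^m(\kappa_m+O(e))$. Write

$$F=H_m+\omega_m\varphi,\qquad \varphi(t)=\varphi(x^*)+(t-x^*)\psi(t).$$

The functions $\varphi$ and $\psi$ are divided differences of $F$, so $\varphi,\psi,\psi',\psi''$ are bounded. Differentiating twice gives

$$F''(z)-H_m''(z)=\varphi(x^*)\omega_m''(z)+e^{m+1}\big(\kappa_{m+1}\psi(z)+O(e)\big).$$

Thus $c_m-\varphi(x^*)=O(|e|^{b_m})$ in all three cases.

The polynomial $H_m+c_m\omega_m$ has bounded coefficients. Its derivative at $x$ is $F'(x)$, and its value at $x^*$ is $\omega_m(x^*)(c_m-\varphi(x^*))$. It therefore has exactly one zero in a fixed neighbourhood of $x^*$, and

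$$w_{m+1}-x^*=-\frac{\omega_m(x^*)\,(c_m-\varphi(x^*))}{F'(x^*)}\,(1+O(e))=O(|e|^{q_{m+1}}).\tag{2.3}$$

For $\tau=1/3$, identity (1.4) gives $b_0=b_7=2$, $b_1=b_8=0$, and $b_m=1$ otherwise. The $q_m$ are then

$$4,\ 6,\ 13,\ 26,\ 52,\ 104,\ 208,\ 417,\ 832,\ 1665,\ 3330,\ \dots$$

For $\tau=(3\pm\sqrt3)/6$ we have $\kappa_0\kappa_1\ne0=\kappa_2$, so $q_1=3$ and $q_2=7$. ∎

**Remark 2.2.** The induction uses only the error estimates for the earlier points. For $\tau=1/3$ and $\theta\ge3$ we may therefore replace $w_1,w_2$ by the points $v,x^+$ of (1.2). Indeed,

$$w_1=x-\frac{2u}{1+\sqrt{1-2K}}=v+O(e^4),\qquad \frac{1-J+\delta J^2}{F'(x)}=\frac1{F'(x^*)}+O(e^2),$$

so $v-x^*=O(e^4)$ and $x^+-x^*=O(e^6)$.

## 3. Auxiliary results

Fix a method with $n\ge3$ evaluations. Fix also a real polynomial $f$ with a simple real zero $a$, and a real polynomial $Q$ with only real zeros and $Q(a)\ne0$.

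Let $\mathbb K$ be an ultrapower of $\mathbb R$ by a free ultrafilter on $\mathbb N$. The rules of the method act on $\mathbb K$ componentwise. Let $\mathcal O$ be the ring of finite elements. The *reduction* of an element of $\mathcal O$ or $\mathcal O[u]$ is its standard part.

Let $\nu$ be the valuation with ring $\mathcal O$, so that $\nu(b)\ge\nu(c)$ means that $b/c$ is finite. Its value group is an ordered vector space over $\mathbb Q$. Fix an infinitesimal $\varepsilon>0$ and write $\nu(\varepsilon)=1$. The symbol $\varepsilon^S$ denotes an element of valuation $S$. The letters $U,U_i$ denote polynomials over $\mathcal O$ whose constant term is a unit.

We run the method from $x=a$ on polynomials over $\mathcal O$. Write $L_jg=g^{(k_j)}(z_j)$, which is zero if $k_j$ is infinite. The perturbations that preserve the first $j$ values form the module

$$\Lambda_j=\{g=Qq:\ q\in\mathcal O[t],\ \deg q\le4n,\ L_1g=\dots=L_jg=0\}.$$

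Its rank is at least $4n+1-j$.

**Exponents.** For $\alpha\in\mathcal O$ and $\rho>0$ put

$$M=\{g(\alpha+\varepsilon^\rho u):g\in\Lambda_j\}\cap\varepsilon^\rho\mathcal O[u].$$

By the elementary divisor theorem for valuation rings, $M$ has a basis $\varepsilon^{s_i}G_i$, where $\rho\le s_0\le s_1\le\cdots$ and the $G_i\in\mathcal O[u]$ have linearly independent reductions. We call the $s_i$ the *exponents of $\Lambda_j$ on the disc $(\alpha,\rho)$*. They have the following properties.

- **(E1)** If $M$ contains $i+1$ elements $\varepsilon^SG$, where the $G\in\mathcal O[u]$ have independent reductions, then $s_i\le S$.
- **(E2)** The sum $s_0+\dots+s_{i-1}$ is at most the valuation of any $i\times i$ minor of the coefficient matrix of $i$ elements of $M$.
- **(E3)** If $g\in\Lambda_j$ and $c$ is a coefficient of $g(\alpha+\varepsilon^\rho u)$, then $s_0\le\max\{\rho,\nu(c)\}$.
- **(E4)** On the same disc, the $i$th exponent of $\Lambda_{j+1}$ is at most $s_{i+1}$.

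The first three follow by expanding in the basis. For (E4), the kernel of a linear functional on the $\mathcal O$-span of $G_0,\dots,G_{i+1}$ is a direct summand of rank at least $i+1$, so (E1) applies.

We also use the standard formula for complementary minors.

- **(E5)** Let a matrix over $\mathbb K$ have $r$ rows, $i+r$ columns and rank $r$. Its kernel in $\mathcal O^{i+r}$ has a basis whose minor on the first $i$ coordinates is $\pm A/A_*$. Here $A$ is the minor on the last $r$ columns, and $A_*$ is an $r\times r$ minor of least valuation.

**Stages.** *Stage $j$* consists of a polynomial $F_j\in f+\Lambda_0$, a zero $\alpha_j$ of $F_j$, and a value $\rho_j\ge1$. We require that $L_1,\dots,L_j$ are the first evaluations of the method on $F_j$, and that some $g\in\Lambda_j$ satisfies

$$g(\alpha_j+\varepsilon^{\rho_j}u)=\varepsilon^{\rho_j}U(u).\tag{3.1}$$

For stage 0 take $\alpha_0=a+\varepsilon$, $F_0=f-f(\alpha_0)Q/Q(\alpha_0)$, $\rho_0=1$ and $g=\varepsilon Q$.

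**Lemma 3.1.** *Suppose that stage $j-1$ is given, so that $L_j$ is determined. Let $S_0\le S_1\le\cdots$ be upper bounds for the exponents of $\Lambda_j$ on $(\alpha_{j-1},\rho_{j-1})$. For every small real $u_j$ outside a finite set there is a stage $j$ with*

$$\alpha_j=\alpha_{j-1}+\varepsilon^{\rho_{j-1}}u_j,\qquad \rho_j=S_0,\qquad \nu(z_l-\alpha_j)\le\rho_{j-1}\quad(l\le j).$$

*The reduction of $F_j-F_{j-1}$ tends to zero with $u_j$. There are $g_i\in\Lambda_j$ with*

$$g_i(\alpha_j+\varepsilon^{\rho_{j-1}}u)=\varepsilon^{S_i}u^iU_i(u),\tag{3.2}$$

*and the exponents of $\Lambda_j$ on $(\alpha_j,\rho_j)$ are at most $S_i+i(\rho_j-\rho_{j-1})$.*

*Proof.* Take $g$ from (3.1) at stage $j-1$, and put

$$F_j=F_{j-1}-\frac{F_{j-1}(\alpha_j)}{g(\alpha_j)}\,g.$$

For small $u_j$ the coefficient of $g$ is finite, and its reduction is $O(u_j)$. The first $j-1$ values do not change, so $L_j$ does not change.

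Each condition on a node excludes at most one $u_j$. Let $\varepsilon^{s_i}G_i$ be the basis that defines the exponents. For each $i$, exclude also the zeros of the Wronskian of the reductions of $G_0,\dots,G_i$. The Taylor matrix of the $G_i$ at $u_j$ then has unit leading principal minors. Subtracting from each $G_i$ an $\mathcal O$-combination of its predecessors gives (3.2). Rescaling (3.2) gives (3.1) and, by (E1), the last assertion. ∎

Unless other bounds are specified, we use the $S_i$ supplied by (E4). From stage 0 this gives $\rho_j=2^{j-1}$ for $j\ge1$, with $S_i=(i+2)\rho_{j-1}$ for $j\ge2$.

Suppose that bounds $S_i$ are used at evaluation $j$, and those of (E4) afterwards. Write $\rho=\rho_{j-1}$ and $\beta_m=\rho_{j-1+m}$. By induction, the exponents at stage $j-1+m$ are at most $S_{i+m-1}+\sum_{l<m}(\beta_l-\rho)+i(\beta_m-\rho)$, and

$$\beta_m=S_{m-1}+\sum_{l=1}^{m-1}(\beta_l-\rho).\tag{3.3}$$

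When discussing evaluation $j$, we abbreviate $\alpha=\alpha_{j-1}$, $\rho=\rho_{j-1}$, $z=z_j$ and $k=k_j$. We denote by $s_i$ the exponents of $\Lambda_j$ on $(\alpha,\rho)$, and put

$$d_i=(i+2)\rho-s_i,\qquad E_i=d_0+\dots+d_{i-1}.$$

With $S_i=s_i$, formula (3.3) becomes

$$\beta_m=2^m\rho-D_m,\qquad D_m=d_{m-1}+\sum_{l<m}D_l=E_m+\sum_{i=1}^{m-2}2^{m-2-i}E_i.\tag{3.4}$$

Whenever we use (3.4), all $d_i$ are nonnegative by (E4). Then

$$D_m\ge2^{m-1-l}(D_1+\dots+D_l)\qquad(m>l).\tag{3.5}$$

It remains to find lower bounds for the losses $d_i$ caused by a derivative.

**Lemma 3.2.** *Let $\omega\ne0$ be a polynomial with all zeros in $\mathbb K$. Let $Lg=g^{(k)}(z)$ with $k\ge1$, let $b\in\mathbb K$, and put $\lambda_i=\nu(L(\omega\cdot(t-b)^i))$. Suppose that $\nu(z-b)\le\sigma$, or that at most $k-1$ zeros $y$ of $\omega$, counted with multiplicity, satisfy $\nu(y-b)>\sigma$. Then*

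$$\lambda_1\le\lambda_0+\sigma\qquad\text{or}\qquad\lambda_2\le\lambda_0+2\sigma.$$

*Proof.* Let $a_l$ be the Taylor coefficients of $\omega$ at $z$, with $a_{-1}=0$, and put $h=z-b$. We may assume $a_k\ne0$. Decreasing $\sigma$, we may also assume that $\sigma$ is the minimum of $\nu(h)$ and the $k$th largest of the values $\nu(y-b)$.

Up to the factor $k!$, the three values of $L$ are

$$a_k,\qquad ha_k+a_{k-1},\qquad h^2a_k+2ha_{k-1}+a_{k-2}.$$

If the conclusion fails, then

$$\nu(a_{k-1}/a_k+h)>\sigma,\qquad \nu(a_{k-2}/a_k-h^2)>2\sigma.$$

Suppose that $\nu(h)=\sigma$. For $k=1$ this contradicts $a_{-1}=0$. For $k\ge2$ it contradicts Newton's inequality $(k-1)a_{k-1}^2\ge k\,a_{k-2}a_k$ for real-rooted polynomials.

Suppose that $\nu(h)>\sigma$. Divide $\omega(z+\varepsilon^\sigma u)$ by a coefficient of least valuation, and let $W$ be the reduction. It is real-rooted, has degree at least $k$, and vanishes at 0 to order at most $k-1$. Its coefficients of $u^{k-1}$ and $u^{k-2}$ are zero. For $k=1$ this is a contradiction. For $k\ge2$, the polynomial $W^{(k-2)}$ has a multiple zero at 0. Rolle's theorem then forces $W$ to vanish there to order at least $k$, again a contradiction. ∎

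If $k_1,\dots,k_{j-1}\le1$, define the *node polynomial*

$$\omega=Q\prod_{l<j}\ell_l^{\,k_l+1},$$

where $\ell_l=t-z_l$ for finite $z_l$ and $\ell_l=1-t/z_l$ otherwise. Its multiples by polynomials over $\mathcal O$ of degree at most 4 lie in $\Lambda_{j-1}$. All its zeros $y$ satisfy $\nu(y-\alpha)\le\rho$. We call a point $y$ *$\sigma$-close* if $\nu(y-\alpha)>\sigma$.

**Lemma 3.3.** *Let $k\ge1$, $T\ge\max\{\rho,\nu(\omega(\alpha))\}$, $0\le\sigma<\rho$ and $r\in\{1,2,3\}$. Suppose that $z$ is not $\sigma$-close, or that $\omega$ has at most $k-r$ zeros that are $\sigma$-close. Then:*

(a) *$s_i\le T+i\rho+2\sigma$ for $i<r$;*

(b) *there is an increasing chain of integers that starts at 0, has steps 1 or 2, ends at an integer $\ge r$, and whose members $i$ satisfy $E_i\ge i(2\rho-T-\sigma)$.*

*Proof.* Multiply $\omega$ by an element of $\mathcal O$ so that $\nu(\omega(\alpha))=T$. Put $\lambda_i=\nu(L_j(\omega\cdot(t-\alpha)^i))$. Lemma 3.2 applies to $\omega\cdot(t-\alpha)^i$ for $i<r$. Hence $\Lambda_j$ contains a polynomial

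$$\varepsilon^{2\sigma}\omega(t)(t-\alpha)^i\big(1-c(t-\alpha)^l\big),\qquad l\in\{1,2\},\quad\nu(c)\ge-l\sigma.\tag{3.6}$$

On the disc it has the form $\varepsilon^{T+i\rho+2\sigma}u^iU(u)$. This proves (a).

Put $\mu_i=\lambda_i-\min_{l\le i}\lambda_l$, with $\mu_i=0$ if all these $\lambda_l$ are infinite. Multiplication by $\omega$ acts triangularly on Taylor coefficients at $\alpha$. Thus (E5) and (E2) give

$$s_0+\dots+s_{i-1}\le iT+\tbinom i2\rho+\mu_i,$$

that is, $E_i\ge i(2\rho-T)-\mu_i$. Let $i<r$ and $\mu_i\le i\sigma$. If $\lambda_{i+1}\le\lambda_i+\sigma$, then $\mu_{i+1}\le(i+1)\sigma$. Otherwise $\lambda_{i+1}>\lambda_i$ and $\lambda_{i+2}\le\lambda_i+2\sigma$, so $\mu_{i+2}\le(i+2)\sigma$. Starting from $\mu_0=0$ we obtain (b). ∎

A *local condition of order $l$* is the vanishing of a divided difference of $G^{(i)}$ at $l-i+1$ infinitesimal nodes, for some $0\le i\le l$. Nodes may be repeated.

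**Lemma 3.4.** *Let $G_0,\dots,G_d\in\mathcal O[u]$, where the reduction of $G_i$ vanishes at 0 to order exactly $i$. Let $0\le r\le d$, and prescribe one local condition of each order in $\{0,\dots,d\}\setminus\{r\}$. Then some $\mathcal O$-combination $G$ of the $G_i$ satisfies these conditions and has reduction $u^r+O(u^{d+1})$.*

*Proof.* Add the equation $G^{(r)}(0)=r!$. The resulting linear system has a triangular invertible reduction. ∎

We shall apply this to the polynomials $u^iU_i$ of (3.2) from an earlier stage $l$ with $\rho_l>\rho_{l-1}$. Moving the centre from $\alpha_l$ to the current $\alpha$ does not change their reductions. The polynomial $\varepsilon^{S_d}G$ then represents an element of $\Lambda_l$.

## 4. The upper bound

**Proposition 4.1.** *If the method uses a higher derivative, the stages can be chosen, with arbitrarily small $u_j$, so that $\rho_n\le p_n$.*

*Proof.* Put $B=13\cdot2^{n-5}=\frac{13}{16}2^{n-1}$, so that $B\le p_n$. When we finish from evaluation $j$, we put $m=n-j+1$, so that $\rho_n=\beta_m$.

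**The first two evaluations.** Suppose that $k_1$ or $k_2$ is at least 2. By Lemma 3.2 with $\sigma=0$, the corresponding functional annihilates polynomials

$$Q(t)(t-\alpha)^i\big(1-c_i(t-\alpha)^{l_i}\big),\qquad i=0,1,\quad c_i\in\mathcal O,\quad l_i\in\{1,2\}.$$

The other functional annihilates an $\mathcal O$-combination of these with one coefficient equal to 1. Its value or its derivative at $\alpha$ is a unit. By (E3), $s_0=1$ at evaluation 2.

The same holds if $k_1=k_2=1$ and both nodes are $0$-close, by Lemma 3.4 for the polynomials $Q\cdot(t-\alpha)^i$ with $d=2$, $r=0$. In both situations $E_1=1$, and (3.5) gives $\rho_n\le\frac342^{n-1}<B$.

We exclude these situations from now on. The first two evaluations then contribute at most three $0$-close zeros to $\omega$, and none of them is $1$-close.

The node $z_1$ is a real number, so it is $0$-close only if $z_1=a$. In that case, avoiding countably many values of $u_2$, we arrange that

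$$\frac{z_2-\alpha_2}{z_1-\alpha_2}\ \text{ is infinite, or its reduction is 1 or transcendental.}\tag{4.1}$$

Call evaluation $j\ge3$ *special* if $k_j\ge2$, or if $k_j=1$ and $z_j$ is $\rho_{j-2}$-close. As long as $2\rho_{l-2}\le\rho_{l-1}$, a nonspecial evaluation $l$ adds at most $\rho_{l-1}$ to $\nu(\omega(\alpha))$. Let $j$ be the first special evaluation. Then

$$\rho=2^{j-2},\qquad\nu(\omega(\alpha))\le\rho+1,\qquad\text{no zero of $\omega$ is $\tfrac\rho2$-close.}\tag{4.2}$$

**Case 1: $j=3$ and $k\ge2$.** Here $\rho=2$. By (3.4) and (3.5), the inequalities

$$E_1\ge1,\qquad E_2\ge2\tag{4.3}$$

imply $\rho_n\le B$. If $z$ is not $0$-close, or if $k\ge5$, they follow from Lemma 3.3(a) with $T=3$, $\sigma=0$, $r=2$. They also hold if $s_0=2$. So assume that $z$ is $0$-close, $k\le4$ and $s_0>2$. In particular, all of $\Lambda_3$ is represented in $M$.

Translate so that $\alpha=0$. Let $\widetilde Q$ be $Q$ times the factors of $\omega$ belonging to nodes that are not $0$-close. A multiple $g$ of $\widetilde Q$ is annihilated by $L_1$ and $L_2$ if it satisfies the appropriate one of the conditions

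$$\text{(H)}\quad (t-\xi)(t-\eta)\mid g,\qquad\qquad\text{(N)}\quad g(\xi)=g'(\eta)=0.$$

If both nodes are $0$-close, they are $\xi$ and $\eta$. Otherwise we use (H), with $\xi=\eta$ equal to the $0$-close node, or to $x$ if there is none. In all cases $0<\nu(\xi),\nu(\eta)\le1$. By (4.1), either $\nu(\xi)\ne\nu(\eta)$, or $\eta/\xi$ has reduction 1 or a transcendental reduction.

For $k=3,4$, apply Lemma 3.4 to $\widetilde Qt^i$ with $d=4$ and $r=2$. Impose (H) or (N), together with $G'''(z)=G^{(4)}(z)=0$. Under (H) we get $G=(t-\xi)(t-\eta)U$. Under (N) we get $G'=(t-\eta)U$, so $G(0)$ is a unit times $\xi(\eta-\xi/2)$. In both cases $\nu(G(0))\le2$, contrary to $s_0>2$. Hence $k=2$.

Under (H), apply (E5) to $L_3$ on the multiples of $\widetilde Q\cdot(t-\xi)(t-\eta)$. Under (N), apply it to $g(\xi),g'(\eta),g''(z)$ on the multiples of $\widetilde Q$. In the monomial bases, all entries are finite and the minor on the first columns is a unit. Together with (E2) this gives

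$$E_i\ge4i-\nu(\Theta_i)\qquad(1\le i\le n-2),$$

where, under (H) and (N) respectively,

$$\Theta_i\approx(\xi\eta)^iz^{i-2}\big[(i+2)(i+1)z^2-(i+1)i(\xi+\eta)z+i(i-1)\xi\eta\big],$$

$$\begin{aligned}\Theta_i\approx\xi^i\eta^{i-1}z^{i-2}\big[&(i+2)(i+1)\big((i+1)\eta-i\xi\big)z^2-(i+1)i\big((i+2)\eta^2-i\xi^2\big)z\\&+i(i-1)\xi\eta\big((i+2)\eta-(i+1)\xi\big)\big].\end{aligned}$$

These formulas are exact for $\widetilde Q=1$. The sign $\approx$ allows a common unit factor, and a factor with reduction 1 in each of the three terms. This accounts for a general $\widetilde Q$, because the condition on $\eta/\xi$ excludes cancellation within the inner parentheses.

Call $i$ *resonant* if $\nu(\Theta_i)>3i$. For nonresonant $i$ we have $E_i\ge i$.

If $\nu(z)>1$, the middle term dominates for $i=1$ and the last term dominates for $i=2$. Neither index is resonant, so (4.3) holds.

Now let $\nu(z)\le1$. Every nonzero term of $\Theta_i$ has valuation at most $3i$, so a resonance requires cancellation between the terms. There are three possibilities.

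(i) *$\nu(\xi)\ne\nu(\eta)$.* Cancellation requires $z$ to equal one of the following values, up to a factor with reduction 1. Condition (H) is symmetric in $\xi,\eta$.

| Condition | Larger root | Smaller root |
|---|---|---|
| (H), $\nu(\xi)>\nu(\eta)$ | $\frac{i}{i+2}\eta$ | $\frac{i-1}{i+1}\xi$ |
| (N), $\nu(\xi)>\nu(\eta)$ | $\frac{i}{i+1}\eta$ | $\frac{i-1}{i+1}\xi$ |
| (N), $\nu(\xi)<\nu(\eta)$ | $\frac{i}{i+2}\xi$ | $\frac{i-1}{i}\eta$ |

Each coefficient is injective in $i$, so at most one index is resonant.

(ii) *$\eta/\xi$ has transcendental reduction.* Two resonances would make the resultant of two of the bracketed quadratics vanish at $\xi=1$ and a transcendental $\eta$. It would then vanish for all $\eta$. But the table also gives the asymptotics of the roots for $\xi=1$ and $\eta\to\infty$, and these differ for different $i$. Again at most one index is resonant.

(iii) *$\eta/\xi$ has reduction 1.* A resonance requires $\nu(z)=\nu(\xi)$. If $y$ is the reduction of $1-\xi/z$, it also requires

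$$y^2i^2+y(4-y)i+2=0.\tag{4.4}$$

Thus there are at most two resonances. The roots of (4.4) differ by 1 only for $y=1$, and then they are negative. So resonances are not consecutive. The index 1 is a root only for $y=-1/2$, and then the other root is 8.

In each of (i)–(iii), a resonant index satisfies $E_i\ge E_{i-1}\ge i-1$. Hence (3.4) yields

$$\beta_m\le3\cdot2^{m-1}+\sum_{i\text{ resonant}}\gamma_{m,i},\qquad
\gamma_{m,i}=\begin{cases}1,&i=m,\\2^{m-2-i},&i\le m-2,\\0,&\text{otherwise.}\end{cases}$$

If 1 is not resonant, the sum is 0 for $m=1$, at most 1 for $m=2,3$, and at most $2\cdot2^{m-4}$ for $m\ge4$. Then $\rho_n\le7$ for $n=4$, and $\rho_n\le B$ otherwise.

If 1 is resonant, the sum is at most $\gamma_{m,1}+\gamma_{m,8}$. With $m=n-2$, the bound is 6 for $n=4$ and exactly $p_n$ for all other $n$.

**Case 2: $j\ge4$ and $k\ge2$.** Put $\sigma=\rho/4\ge1$. At most one zero of $\omega$ is $\sigma$-close. If there is one, it is $z_{j-1}$, and $k_{j-1}=0$.

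Lemma 3.3(a) with $T=\rho+1$ and $r=1$ gives $\beta_1\le\frac32\rho+1$. This is 7 for $j=4$ and at most $\frac{13}8\rho$ for $j\ge5$. So the case $m=1$ is settled.

For $m\ge2$ we need $D_m\ge3\cdot2^{m-2}\sigma$. By (3.4), and by (3.5) with $l=4$, it suffices that $(E_1,E_2,E_3,E_4)$ dominates $\sigma$ times one of

$$(3,3,3,3),\quad(2,4,4,4),\quad(2,3,6,6),\quad(1,4,6,6),\quad(1,4,5,8).\tag{4.5}$$

Use Lemma 3.3 with $T=5\sigma$. It gives $d_i\ge\sigma$ for $i<r$, and $E_i\ge2i\sigma$ along the chain. If it applies with $r=3$, the chain begins with $0,1,2$ or $0,1,3$ or $0,2,3$ or $0,2,4$. These give the last four vectors in (4.5). If it applies with $r=2$, we obtain the third vector, or else $E_1\ge\sigma$ and $E_2\ge4\sigma$. For $r=2$ it therefore suffices to prove

$$E_1\ge2\sigma\qquad\text{or}\qquad E_2\ge6\sigma.\tag{4.6}$$

The lemma applies with $r=3$ except in the following two situations. In both, $z$ is $\sigma$-close. We use Lemma 3.4 for stage $j-2$, where the variable is $u=(t-\alpha)/\varepsilon^\sigma$ and $S_i=(i+2)\sigma$. A hat denotes the $u$-coordinate of a point.

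(a) *The zero $w=z_{j-1}$ is $\sigma$-close and $k\in\{2,3\}$.* Take $d=k$ and $r=1$ in Lemma 3.4, imposing $G(\hat w)=0$ and $G^{(l)}(\hat z)=0$ for $2\le l\le k$. Then $G=(u-\hat w)U$ and $\nu(\hat w)\le\sigma$. Hence $s_0\le(k+3)\sigma$. For $k=2$ this gives the first vector in (4.5). For $k=3$, Lemma 3.3 applies with $r=2$, and (4.6) holds.

(b) *No zero of $\omega$ is $\sigma$-close and $k=2$.* Lemma 3.3 applies with $r=2$. Lemma 3.4 with $d=2$ gives two polynomials with $G''(\hat z)=0$ and with reductions $1+O(u^3)$ and $u+O(u^3)$. Some $\mathcal O$-combination $G$ of them, with one coefficient equal to 1, also satisfies the condition imposed by $L_{j-1}$. Thus $\varepsilon^{4\sigma}G$ represents an element $g\in\Lambda_j$.

If $\nu(g(\alpha))\le6\sigma$, then $E_1\ge2\sigma$. Otherwise $G'(0)$ is a unit. On the disc $(\alpha,4\sigma)$, the first two coefficients of $g$ then have valuations $>6\sigma$ and $7\sigma$. Those of (3.6) with $i=0$ have valuations $7\sigma$ and $\ge10\sigma$. By (E2), $s_0+s_1\le14\sigma$, so $E_2\ge6\sigma$. This proves (4.6).

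**Case 3: $k_j=1$.** Write $R=2^{j-2}\ge2$ and $\zeta=z_j$, and let $\omega_0$ be the node polynomial in (4.2). The point $\zeta$ is $\frac R2$-close, and $\nu(\omega_0(\alpha))\le\frac32R$. A higher derivative is still to come, so $j<n$.

Lemma 3.4 for stage $j-1$, with $d=1$ and $r=0$, gives $s_0\le\frac32R$. We use the bounds $S_0=\frac32R$ and $S_i=(i+2)R$ for $i\ge1$. Then $\rho_j=\frac32R$, and (E4) gives at evaluation $j+1$ the bounds

$$S_i=\big(\tfrac72+\tfrac32i\big)R.\tag{4.7}$$

(a) *Suppose that $k_{j+1}\ge1$.* Put $u=(t-\zeta)/\varepsilon^{R/2}$. Then $\omega_0=\omega_0(\zeta)W(u)$ with $W\in\mathcal O[u]$ and $W(0)=1$. The polynomials

$$\psi_0=\omega_0\cdot(1-W'(0)u),\qquad\psi_2=\omega_0u^2,\qquad\psi_3=\omega_0u^3$$

lie in $\Lambda_j$ after multiplication by $\varepsilon^{3R/2}$. We claim that, for $L=L_{j+1}$,

$$\nu(L\psi_0)\ge\min\{\nu(L\psi_2),\nu(L\psi_3)\}.$$

If $k_{j+1}\ge2$ or $\nu(z_{j+1}-\zeta)\le R/2$, apply Lemma 3.2 with $b=\zeta$ and $\sigma=R/2$ to $\omega_0$ and to $\omega_0u$. Otherwise $L$ is a first derivative at an infinitesimal $u$. The claim then follows because $d\psi_0/du\in\omega_0(\zeta)u\,\mathcal O[u]$, while $d\psi_2/du=\omega_0(\zeta)uU(u)$.

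Hence $\varepsilon^{3R/2}(\psi_0-c\psi_i)\in\Lambda_{j+1}$ for some $c\in\mathcal O$ and $i\in\{2,3\}$. Its value at $\alpha$ has valuation at most $3R$. So we may replace $S_0$ in (4.7) by $3R$. Now (3.3) gives $\beta_1=3R$ and $\beta_m=13\cdot2^{m-3}R$ for $m\ge2$. Here $2^{n-1}=2^{m+1}R$, so $\rho_n\le B$.

(b) *Suppose that $k_{j+1}=0$.* Put $w=z_{j+1}$ and continue with (E4). Then $\rho_{j+1}=\frac72R$, and the exponents at that stage are at most $(i+1)\rho_{j+1}$. From then on $\rho_l$ doubles.

Let $j'\ge j+2$ be the next special evaluation. The abbreviations $\rho,z,k,m$ now refer to it. Since $\rho=\frac782^{j'-2}$, we need

$$D_m\ge2^m\rho/14.\tag{4.8}$$

By (3.5), it suffices that $E_1\ge2\rho/7$.

If $k=1$, Lemma 3.4 for stage $j'-1$ with $d=1$, $r=0$ gives $s_0\le\frac32\rho$, which is enough.

Let $k\ge2$. The node polynomial satisfies $\nu(\omega(\alpha))\le\rho+\frac32R$. If $j'\ge j+3$, then $\rho\ge7R$ and at most one zero is $\frac\rho4$-close. Lemma 3.3(a) gives

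$$E_1\ge\tfrac12\rho-\tfrac32R\ge\tfrac27\rho.$$

There remains $j'=j+2$, where $\rho=\frac72R$. Lemma 3.3(b) with $T=5R$, $\sigma=R$, $r=1$ gives $E_1\ge R$ or $E_2\ge2R$. This proves (4.8) for $m\ge2$.

For $m=1$ we must show that $s_0\le\frac{13}2R$. If $w$ is not $R$-close, use Lemma 3.3(a) with $T=\frac92R$ and $\sigma=R$. If $k\ge4$, or if $z$ is not $\frac R2$-close, use it with $T=5R$ and $\sigma=R/2$.

Otherwise use Lemma 3.4 for stage $j-1$, where $u=(t-\alpha)/\varepsilon^{R/2}$ and $S_i=(i+2)R/2$. The coordinates $\hat\zeta,\hat w,\hat z$ are infinitesimal, and

$$\nu(\hat\zeta)\le R/2<\nu(\hat w)\le R.$$

For $k=2$, take $d=r=4$ and obtain

$$G(\hat w)=0,\qquad G'=(u-\hat\zeta)(u-\hat z)^2U.$$

For $k=3$, take $d=3$, $r=2$ and obtain

$$G(\hat w)=G'''(\hat z)=0,\qquad G'=(u-\hat\zeta)U.$$

Between 0 and $\hat w$, the function $(u-\hat\zeta)U$ is constant up to a factor with reduction 1. Also $\big|\int_0^{\hat w}(u-\hat z)^2du\big|\ge|\hat w|^3/12$. In both cases, therefore,

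$$\nu(G(0))\le\nu(\hat\zeta)+3\nu(\hat w)\le\tfrac72R.$$

Since $S_d\le3R$, property (E3) gives $s_0\le\frac{13}2R$. ∎

**Theorem 4.2.** *Let a method with $n\ge3$ evaluations use a higher derivative, and let $p>p_n$. Then there are a real entire function $F$, a simple real zero $x^*$, and points $x_l\to x^*$ with $x_l\ne x^*$ such that*

$$\frac{|\Phi_F(x_l)-x^*|}{|x_l-x^*|^p}\to\infty.$$

*Proof.* Choose the stages by Proposition 4.1. After stage $n$ the output $\Phi$ is fixed. Use (3.1) to move the zero once more, to a point $\alpha$ that differs from all nodes and satisfies $\nu(\Phi-\alpha)\le\rho_n\le p_n$. All moves are small, so $\nu(a-\alpha)=1$. Therefore $|\Phi-\alpha|/|a-\alpha|^p$ is infinite.

Now pass to a suitable component of the ultrapower. For every real $C$ we obtain a real polynomial $\tilde f=f+Qq$, where $\deg q\le4n$ and the coefficients of $q$ are arbitrarily small. It has a zero $\tilde a$ arbitrarily close to $a$, which is not a node of the run from $a$, and

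$$|\Phi_{\tilde f}(a)-\tilde a|>C|a-\tilde a|^p>0.\tag{4.9}$$

We iterate this, starting with $f_0(t)=t$, $a_0=0$, $Q_0=1$ and $I_0=[-1,1]$. Apply (4.9) with $C=l$ to $f_{l-1},a_{l-1},Q_{l-1}$. Choose the resulting $f_l$ and $a_l$ so that

$$|f_l-f_{l-1}|\le2^{-l}\ \text{ on }\{t\in\mathbb C:|t|\le l\},\qquad f_l'(a_l)>\tfrac12,\qquad a_l\in\operatorname{int}I_{l-1}.$$

Put $x_l=a_{l-1}$ and $Q_l=Q_{l-1}\prod_j(t-z_j)^{k_j+1}$, where the product is taken over the run on $f_l$ from $x_l$. Choose a compact interval $I_l\subset I_{l-1}$ of length at most $2^{-l}$ with $a_l$ in its interior. Take it so small that $Q_l$ has no zero in $I_l$ and (4.9) remains true when $a_l$ is replaced by any point of $I_l$.

The $f_l$ converge to an entire function $F$. The common point $x^*$ of the $I_l$ satisfies $F(x^*)=0$ and $F'(x^*)\ge1/2$, and $x_l\to x^*$. All corrections after the $l$th are divisible by $Q_l$, so $\Phi_F(x_l)=\Phi_{f_l}(x_l)$. The ratio in the theorem therefore exceeds $l$. ∎

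Theorems 2.1 and 4.2, together with Remark 2.2, prove the Main Theorem.

**Remark 4.3.**

1. For $n\ge4$, no method that uses a higher derivative reaches the Kung–Traub order $2^{n-1}$. For $n\ge12$ the best possible fraction of that order is exactly $1665/2048$.

2. Let $n=10$ or $n\ge12$. In the proof of Proposition 4.1, the bound exceeds $13\cdot2^{n-5}$ only in Case 1(iii) with $y=-1/2$. Consider a method that uses a higher derivative and begins with $F(x)$, $F'(x)$ and $F^{(k)}(x-\tau F(x)/F'(x))$, where $k$ and $\tau$ are constants. In Case 1(iii) it has $y=\tau/(\tau-1)$. Its order can therefore exceed $13\cdot2^{n-5}$ only if $k=2$ and $\tau=1/3$, as in (1.2).

3. The upper bound applies to any method formulated for all real Banach spaces, since it may be run on $\mathbb R$. The methods of Section 2 are scalar, and we make no claim that $p_n$ is attained in higher dimensions.

## 5. An example

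**Example 5.1.** Let $F(t)=t+t^3/(1-t)$, $x^*=0$ and $\tau=1/3$. All Taylor coefficients of $F$ of degree at least 3 equal 1, and $z=\frac23x+O(x^3)$. In the proof of Theorem 2.1 we then have $\psi(0)\to1$ and $\psi'(0)\to1$ as $x\to0$. It follows that

$$c_m-\varphi(0)\sim\begin{cases}x^2\kappa_{m+2}/\kappa_m,&m=0,7,\\-1,&m=1,8,\\-x\,\kappa_{m+1}/\kappa_m,&\text{otherwise.}\end{cases}$$

Formula (2.3) gives

$$w_1\sim\tfrac13x^4,\qquad w_2\sim-\tfrac13x^6,\qquad w_3\sim\tfrac{10}{81}x^{13},\qquad w_4\sim-\tfrac8{729}x^{26}.$$

At the second root of (1.4) it gives

$$w_8\sim-\tfrac{16}{27}x^4w_1\cdots w_7,\qquad w_9\sim x^2w_1\cdots w_8.$$

These two errors have exact orders 417 and 832.

## References

[1] I. K. Argyros and S. George, *Local convergence for a multi-point family of super-Halley methods in a Banach space under weak conditions*, Appl. Math. (Warsaw) 42 (2015), 193–203.

[2] R. P. Brent, *Some high-order zero-finding methods using almost orthogonal polynomials*, J. Austral. Math. Soc. Ser. B 19 (1975), 1–29.

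[3] R. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. 20 (1973), 327–341.

[4] R. A. Castro Marín, *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801 (2026).

[5] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660 (2026).

[6] D. Eisenbud and J. Harris, *Limit linear series: Basic theory*, Invent. Math. 85 (1986), 337–371.

[7] H. T. Kung and J. F. Traub, *Optimal order of one-point and multipoint iteration*, J. ACM 21 (1974), 643–651.

[8] R. Meersman, *Optimal use of information in certain iterative processes*, in: Analytic Computational Complexity, J. F. Traub (ed.), Academic Press, New York, 1976.

[9] X. Wang, J. Kou and D. Shi, *Convergence analysis for a family of improved super-Halley methods under generalized convergence condition*, Numer. Algorithms 65 (2014), 339–354.

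[10] G. W. Wasilkowski, *n-Evaluation conjecture for multipoint iterations for the solution of scalar nonlinear equations*, J. ACM 28 (1981), 71–80.

[11] H. Woźniakowski, *Maximal order of multipoint iterations using n evaluations*, in: Analytic Computational Complexity, J. F. Traub (ed.), Academic Press, New York, 1976.
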